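# Random Projections for Hessian Eigenmaps: Sharp Worst-Case Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Hegde, Wakin and Baraniuk showed that Isomap can be run on a number of random projections that is logarithmic in the ambient dimension $N$ and in the condition number $1/\tau$ of the data manifold. We show that no such guarantee holds for Hessian Eigenmaps. We study the continuum form of the method on manifolds isometric to the unit ball of a fixed dimension $K\ge2$, where it is exact before projection. First, for small $\tau$ and for $M$ between a constant and $N/2$, its worst-case error after $M$ random projections has order $\min\{1,\ 1/(\tau^2M)+1/\sqrt M\}$. Second, we construct manifolds in $\mathbb R^N$, of condition number $O(N^{\max(1/2,\,2/K)})$, whose distances are nearly preserved by $O(\log N)$ random projections. Yet *every* linear embedding of them in at most $N/2$ dimensions that changes lengths by at most a factor of two makes the output collapse: nearly all the data land near $2^K$ points. The same collapse occurs for local tangent space alignment on sufficiently fine, evenly spaced samples with small neighborhoods.

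## 1 Introduction

Large collections of signals often have few degrees of freedom, and so lie on a $K$-dimensional manifold in $\mathbb R^N$. Such data can be compressed before anything has been learned about them. A random linear map to $\mathbb R^M$ nearly preserves all Euclidean and geodesic distances on the manifold, with $M$ only logarithmic in its volume and condition number [2, 6, 7].

Hegde, Wakin and Baraniuk [1] proposed learning the manifold directly from these measurements. They proved logarithmic bounds on $M$ for dimension estimation and for Isomap [3], and suggested that other geometric learning algorithms could be used in the same way. A natural candidate, named in their paper, is Hessian Eigenmaps [4]. It depends only on the intrinsic metric, and it recovers the parameters of a flat manifold under weaker assumptions than Isomap. If a camera network sends enough measurements for Isomap, can the receiver run Hessian Eigenmaps instead?

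In the worst case it cannot, and the number of measurements must grow exponentially. We prove three results, all for manifolds isometric to the unit ball of a fixed dimension $K\ge2$.

First, we give matching upper and lower bounds for continuum Hessian Eigenmaps under random projection. For small $\tau$ and $\delta$ and large $N$, the number of projections needed for error $\delta$ has order
$$\frac1{\tau^2\delta}+\frac1{\delta^2}.$$
Second, we show that a polynomial lower bound persists when the linear map is designed with full knowledge of the manifold, provided it is an embedding that changes lengths by at most a factor of two. For $K\ge4$ this bound again has order $\tau^{-2}$. Third, we transfer the failure to a finite-sample algorithm, local tangent space alignment (LTSA) [5], run with small neighborhoods on fine, evenly spaced samples.

Section 2 fixes the setting and reviews earlier work. Sections 3, 4 and 5 state the three results, and Section 6 discusses their scope. The proofs are in the appendix.

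## 2 Background

Fix $K\ge2$ and let $\Theta$ be the closed unit ball of $\mathbb R^K$. Positive constants $c,C$ depend only on $K$ and on any subscripts, and may change from line to line.

A *flat manifold* is a set $\mathcal M=\psi(\Theta)$, where $\psi:\Theta\to\mathbb R^N$ is smooth and injective and has orthonormal partial derivatives $\psi_1,\dots,\psi_K$. It has *condition number at most* $1/\tau$ if its reach is at least $\tau$. By [12, Theorem 4.18], this is equivalent to
$$\operatorname{dist}(y-x,\operatorname{Tan}_x\mathcal M)\le |y-x|^2/(2\tau)\qquad(x,y\in\mathcal M),\tag{1}$$
where $\operatorname{Tan}_x$ is the tangent cone. We take $\tau\le1$. The volume is fixed by our normalization.

Call a linear map $\Phi:\mathbb R^N\to\mathbb R^M$ *stable* if it is injective on $\mathcal M$ and $|v|/2\le|\Phi v|\le2|v|$ for all tangent vectors $v$. The projected manifold has metric $g_{ij}=\langle\Phi\psi_i,\Phi\psi_j\rangle$. We write $\partial$ for coordinate derivatives and $\nabla$ for covariant derivatives of $g$. Thus $\nabla^2f=\partial^2f-\Gamma\,\partial f$, where $\Gamma$ denotes the Christoffel symbols. An unmarked norm $\|\cdot\|$ is an $L^2$ norm.

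**Definition 2.1** [4] *The Hessian energy of the projected manifold is*
$$\mathcal H_\Phi(f)=\int_\Theta|\nabla^2f|_g^2\,d\theta,\qquad f\in H^2(\Theta).$$
*The output of Hessian Eigenmaps is $F=(f_1,\dots,f_K)$, formed from $K$ lowest mean-zero eigenfunctions of this form, orthonormal for the uniform probability measure. Its error is*
$$\operatorname{err}(\Phi)=\max_{0\ne f\in\operatorname{span}(f_k)}\ \min_{\ell\text{ affine}}\frac{\|f-\ell\|}{\|f\|}.$$
*For $0<\eta<1$, the output is $\eta$-collapsed if all but an $\eta$ fraction of the data is mapped within distance $\eta$ of some set of $2^K$ points.*

Our statements hold for every choice of eigenfunctions. Without projection, the null space of the energy consists of the affine functions of $\theta$, so the error is zero.

Baraniuk and Wakin [2] proved the logarithmic bound for preserving distances. Clarkson [6] and Eftekhari and Wakin [7] removed its dependence on $N$. Iwen, Schmidt and Tavakoli [8] proved lower bounds for that task, which are necessarily at most logarithmic. The effect of a projection on the reach is studied in [9].

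The closest work on the algorithmic side is by Goldberg, Zakai, Kushnir and Ritov [10]. They showed that spectral methods with normalized output, including the two studied here, can fail on noisy data. Ting and Jordan [11] studied the continuum operators behind both methods. Our data are noiseless, and we know of no earlier bound on the number of linear measurements that either method needs.

A *random orthoprojector* has $M\le N$ uniformly random orthonormal rows. We always multiply it by $\sqrt{N/M}$, and we use the following standard fact.

**Lemma 2.2** [13] *For a unit vector $x$ and $t>0$,*
$$\mathbb P\big(\big||\Phi x|^2-1\big|>t\big)\le2e^{-cM\min(t,t^2)}.$$
*Consequently, by a net argument [14, Section 4.4], $\Phi$ preserves all norms in a fixed subspace of dimension at most $8K$ within $1\pm\epsilon$, except with probability $Ce^{-c\epsilon^2M}$, for $0<\epsilon<1$.*

## 3 Bounds on the error of Hessian Eigenmaps under random projection

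We begin with a sufficient number of measurements.

**Theorem 3.1** *Let $\mathcal M$ be a flat manifold with condition number at most $1/\tau$. Fix $0<\delta,\rho<1$. Let $\Phi$ be a random orthoprojector with*
$$M\ge C\log(2/\rho)\left(\frac1{\tau^2\delta}+\frac1{\delta^2}\right).$$
*Then, with probability at least $1-\rho$, $\Phi$ is stable and $\operatorname{err}(\Phi)\le\delta$.*

Neither term in the parentheses can be improved.

**Theorem 3.2** *Let $\tau\le c$ and $C\le M\le N/2$, and let $\Phi$ be a random orthoprojector.*

*(a) There is a flat manifold in $\mathbb R^N$ with condition number at most $1/\tau$ for which, with probability at least $0.9$, $\Phi$ is stable and*
$$\operatorname{err}(\Phi)\ge c\min\left\{1,\ \frac1{\tau^2M}+\frac1{\sqrt M}\right\}.$$

*(b) If $M\le c_\eta\tau^{-2}$, there is such a manifold for which, with probability at least $0.9$, $\Phi$ is stable and the output is $\eta$-collapsed.*

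Informally, the projection changes the metric by about $M^{-1/2}$, which hardly affects distances. But the change can oscillate on the scale $\tau$, and the resulting curvature prevents any gradient field from being parallel. A function of unit slope then has Hessian energy at least of order $1/(\tau^2M)$. When this is large, the cheapest functions are nearly constant wherever the manifold is tightly folded.

## 4 Can a better choice of projections help?

The manifolds behind Theorem 3.2 span at most $6K$ dimensions, so a map adapted to the data would handle them perfectly. One might hope that adaptation always restores a logarithmic bound. Our next result rules this out for stable maps.

**Theorem 4.1** *Fix $0<\eta<1$. For every $N\ge C$ there is a flat manifold $\mathcal M\subset\mathbb R^N$, with condition number at most $C_\eta N^{\max(1/2,\,2/K)}$, that has the following properties.*

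*(a) For $0<\epsilon,\rho<1$, a random orthoprojector with $M\ge C\epsilon^{-2}\log(N/\rho)$ preserves all Euclidean and geodesic distances on $\mathcal M$ within $1\pm\epsilon$, with probability at least $1-\rho$.*

*(b) For every stable linear map with $M\le N/2$ rows, the output of Hessian Eigenmaps is $\eta$-collapsed.*

Part (a) is the property on which the Isomap guarantee of [1] rests. Part (b) says that, for Hessian Eigenmaps, no stable map can even halve the dimension of the same data.

In terms of $\tau$, adapted stable maps need at least order $\tau^{-\min(2,K/2)}$ rows in the worst case. For $K\ge4$ this matches Theorem 3.1 at constant accuracy, so random projections are then optimal among stable maps, up to a constant factor.

## 5 Results for sampled data

We now turn to an algorithm that acts on a finite point cloud. Let $X_h$ be a maximal $h$-separated subset of $\Theta$, and put $y=\Phi\psi$. The neighborhood $\mathcal N_\theta$ of $\theta\in X_h$ consists of the samples $\theta'$ with $|y(\theta')-y(\theta)|\le20h$. Let $T_\theta$ be the span of the top $K$ principal directions of $y(\mathcal N_\theta)$. LTSA uses the quadratic form
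$$\mathcal Q_h(f)=h^{K-4}\sum_{\theta\in X_h}e_\theta^2,\qquad e_\theta^2=\min_{a\in\mathbb R,\ w\in T_\theta}\sum_{\theta'\in\mathcal N_\theta}\big(f(\theta')-a-\langle w,y(\theta')\rangle\big)^2 .$$
Output, error and collapse are defined as before, with the empirical measure. The prefactor $h^{K-4}$ does not affect the output.

**Theorem 5.1** *(a) On unprojected samples of any flat manifold, the error of LTSA tends to zero as $h\to0$.*

*(b) The manifolds in Theorems 3.2(b) and 4.1(b) can be chosen so that, for the same maps $\Phi$, the output of LTSA is also $\eta$-collapsed once $h$ is small enough in terms of $\psi$ and $\Phi$.*

Consistency results like (a) are known [18]. We include it so that success and failure refer to the same sampling scheme. Part (b) shows that refining the sample does not make up for the missing measurements.

## 6 Discussion

The logarithmic bounds of [1] do not extend to all intrinsic manifold learning methods. A projection can nearly preserve every distance and still destroy the output of a method that was exact on the original data. The failure belongs to the algorithm, since the measurements still contain the metric.

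Several questions remain. We have not tracked the dependence on $K$. For $K=2,3$, the exponent of $1/\tau$ for adapted stable maps lies between $K/2$ and $2$, and we do not know its value. Our finite-sample theorem does not cover the discrete Hessian estimator of [4], or neighborhoods large enough to average over the folds.

## Appendix: Proofs

### A. Proof of Theorem 3.1

**Size of the perturbation.** Put $b=g-I$. The second derivatives of $\psi$ are normal to $\mathcal M$, so (1) and polarization give $|\psi_{ik}|\le1/\tau$. Lemma 2.2 and polarization give
$$\big(\mathbb E|\langle(\Phi^T\Phi-I)x,y\rangle|^q\big)^{1/q}\le C\sqrt{q/M}\,|x||y|\qquad(1\le q\le M).$$
Apply this to the entries of $b$ and $\partial b$, with $q=2K+\log(3/\rho)$. By Jensen's and Markov's inequalities, with probability at least $1-\rho$,
$$S:=\|b\|_{W^{1,2K}(\Theta)}\le C\tau^{-1}\sqrt{q/M},\qquad T:=\|b\|_{L^2(\Theta)}+\|b\|_{L^2(\partial\Theta)}\le C\sqrt{q/M}.$$
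It suffices to prove stability and $\operatorname{err}(\Phi)\le C(S^2+T)$ when $S\le c$.

The Sobolev and Hölder inequalities give
$$\|b\|_\infty\le CS,\qquad\|\Gamma\,\partial v\|\le CS\|v\|_{H^2}.\tag{2}$$
The first bound controls tangent vectors. The secant directions form a set of dimension at most $2K<M$, which the random kernel almost surely misses. Hence $\Phi$ is stable.

**A first estimate.** Testing on linear functions shows that the output eigenvalues are at most $CS^2$. So any $f$ in the output span with $\|f\|=1$ satisfies
$$\|\nabla^2f\|\le CS,\qquad|\mathcal H_\Phi(f,v)|\le CS^2\|v\|\quad(v\in H^2).\tag{3}$$
By (2), $\|\partial^2f\|\le CS+CS(1+\|\partial^2f\|)$, and therefore $\|\partial^2f\|\le CS$. Write $f=\ell+r$, with $\ell$ affine and $r$ orthogonal to the affine functions. Then $|\partial\ell|\le C$, and Poincaré's inequality gives $\|r\|_{H^2}\le CS$.

**Duality.** We improve this by the Aubin–Nitsche argument. There is a unique $z$, orthogonal to the affine functions, with
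$$\int\partial^2z:\partial^2v=\int rv\qquad\text{for all }v\in H^2(\Theta).$$
Regularity for coercive elliptic forms on smooth domains [19, Chapter 4] gives $\|z\|_{H^3}\le C\|r\|$. Taking $v=f$,
$$\|r\|^2=\int\partial^2z:\nabla^2f+\int\partial^2z:\Gamma\,\partial f.$$
By (2) and (3), the first integral differs from $\mathcal H_\Phi(f,z)$ by at most $CS^2\|z\|_{H^2}$. It is therefore at most $CS^2\|r\|$.

In the second integral, $\Gamma^k_{ij}=\frac12g^{kl}(\partial_ib_{jl}+\partial_jb_{il}-\partial_lb_{ij})$. Replacing $\partial f$ by $\partial\ell$, and then $g^{-1}$ by $I$, costs at most $CS^2\|r\|$. What remains is a bounded linear combination of integrals $\int\partial_i\partial_jz\ \partial_kb_{lm}$. Integration by parts and the trace inequality bound each by $CT\|z\|_{H^3}$. Thus $\|r\|\le C(S^2+T)$. ∎

### B. The folded manifolds

A *frame* is a linear isometry $U:\mathbb R^{2K}\to\mathbb R^n$. Let
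$$Z(\phi)=(\cos\phi_1,\sin\phi_1,\dots,\cos\phi_K,\sin\phi_K).$$
We join many small pieces of this flat torus, each placed in a prescribed frame. The rotation used to join them is in the spirit of Nash's spirals [16].

**Lemma B.1** *Let $0<\sigma\le1/(100K)$, let $m\ge1$ be an integer, and let $0<s\le c\sigma/m$. Take any frames $U_{\mathbf j}$ indexed by $\mathbf j\in(\mathbb Z/m)^K$. There is a flat manifold $\psi(\Theta)\subset\mathbb R^{4K}\oplus\mathbb R^n$ such that:*

1. *Its reach is at least $cs$, and each of its points lies in some $\mathbb R^{4K}\oplus\operatorname{range}U_{\mathbf j}$.*
2. *The map $\psi$ is affine on $[-\sigma,\sigma]^K$.*
3. *Each of the $2^K$ components of $\{\min_i|\theta_i|\ge2\sigma\}$ carries a periodic cubic array of* tiles, *of side $\pi s$ and period at most $Cs$, labelled consecutively by $\mathbf j$. On tile $\mathbf j$, $\psi(\theta)$ is a translate of $sU_{\mathbf j}Z(\theta/s+\phi_0)$, for some phase $\phi_0$.*

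*Proof.* Put $L=20K$, and call an integer $j$ *active* if $|j|>\lceil\sigma/(Ls)\rceil$. Fix a smooth $p_0$, supported in $(-L/2,L/2)$, with $0\le p_0\le p_0(0)=4K$ and $|p_0'|\le1/2$. Set
$$p(t)=\sum_{j\text{ active}}p_0(t-jL),\qquad\xi(t)=\int_0^t\sqrt{1-p'^2},\qquad w(x)=\sum_{i=1}^Kp(x_i).$$
Fix a smooth $\alpha$ that vanishes on $(-\infty,4K^2-4K]$ and satisfies $\alpha(4K^2)=\pi/2$ and $|\alpha'|\le1/(2K)$. Let
$$G(w)=\frac1K\int_0^w\Big(1-\sqrt{1-K^2\alpha'^2}\Big),\qquad\text{so that}\quad 2G'-KG'^2=K\alpha'^2.$$

For $x\in\mathbb R^K$, let $L\mathbf j$ be the nearest point of $L\mathbb Z^K$, and define the linear isometry
$$\Lambda(x)v=\big(\cos\alpha(w)\,v,\ \sin\alpha(w)\,U_{\mathbf j}v\big).$$
Near any point where $\mathbf j$ changes, some $p(x_i)$ vanishes, and so $\alpha(w)=0$. Hence $\Lambda$ is smooth. Define
$$\Psi(x,\phi)=\Big(\big(\xi(x_i)\big)_i,\ \big(p(x_i)-G(w)\big)_i,\ \Lambda(x)Z(\phi)\Big).$$
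Since $|Z|^2=K$ is constant,
$$|d\Psi|^2=|dx|^2+(-2G'+KG'^2+K\alpha'^2)\,dw^2+|d\phi|^2=|dx|^2+|d\phi|^2.$$

Next take a smooth unit-speed staircase $t\mapsto(x(t),\phi(t))$ in the plane, passing through the origin at $t=0$, with both coordinates nondecreasing. It is horizontal except for identical steps in the strips $|x-jL|\le1$, for $j$ active. Each step rises by $3\pi/2$ and contains a vertical segment of length $\pi$ on the line $x=jL$. Put
$$\psi(\theta)=s\,\Psi\big((x(\theta_i/s))_i,\ (\phi(\theta_i/s))_i\big).$$
This is an isometric immersion, and property 2 holds. The tiles are the products of the parameter intervals of the vertical segments. On a tile, $x=L\mathbf j$ and $\alpha=\pi/2$, which gives property 3.

It remains to prove injectivity and bound the reach. Suppose $|\Psi(x,\phi)-\Psi(\bar x,\bar\phi)|=\Delta$. Then $|x-\bar x|\le2\Delta$, because $\xi'\ge1/2$. Since $\Lambda$ is a $C$-Lipschitz family of isometries, also $|Z(\phi)-Z(\bar\phi)|\le C\Delta$. Along the staircase,
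$$|t-\bar t|\le C\big(|x-\bar x|+|e^{i\phi}-e^{i\bar\phi}|\big).$$
Indeed, the first term suffices if $|x-\bar x|\ge1$, and otherwise $|\phi-\bar\phi|\le3\pi/2$. Hence $|\psi(\theta)-\psi(\bar\theta)|\ge c|\theta-\bar\theta|$. Finally $|\partial^2\psi|\le C/s$, so Taylor's formula on the convex set $\Theta$ gives (1) with $\tau=cs$. ∎

### C. A projected tile has no nearly parallel vector field

We use two standard inequalities. The first is Kato's inequality, $\big|\nabla|X|_g\big|_g\le|\nabla X|_g$. The second follows from Poincaré's inequality. If $B$ is a cube or ball, and $0\le\omega\le1$ has mean at least $c$ on $B$, then
$$\int_Bu^2\le C\int_B\omega u^2+C(\operatorname{diam}B)^2\int_B|\partial u|^2.\tag{4}$$

The next proof adapts the commutator argument used to bound magnetic Laplacians from below [17].

**Lemma C.1** *Let $W:\mathbb R^{2K}\to\mathbb R^M$ be linear, with $|v|/2\le|Wv|\le2|v|$. Suppose there are unit vectors $a_i$, one in each of the $K$ coordinate planes of $Z$, with $|\langle Wa_i,Wa_{i+1}\rangle|\ge\beta>0$ for all $i$ modulo $K$. Give a coordinate cube $Q$ of side $\pi$ the metric induced by $y=WZ$. Then every $H^1$ vector field $X$ satisfies*
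$$\beta\|X\|_{L^2(Q)}\le C\|\nabla X\|_{L^2(Q)}.$$

*Proof.* After rotating each coordinate plane, we may take $Q=[0,\pi]^K$. By density we may take $X$ smooth. Let $n_i$ be the normal component of $y_{ii}$. Write $j=i+1$ and $k_i=\langle n_i,n_j\rangle$.

*Step 1: a commutator bound.* The mixed partial derivatives of $y$ vanish. The Gauss equation therefore reads
$$\langle(\nabla_i\nabla_j-\nabla_j\nabla_i)X,\partial_j\rangle_g=-k_iX^i\qquad\text{(no summation)}.$$
Multiply by a compactly supported function $\varphi$ and integrate by parts. The Christoffel symbols are bounded, so
$$\Big|\int_Qk_iX^i\varphi\Big|\le C\|\nabla X\|\,\|\varphi\|_{H^1}.\tag{5}$$

*Step 2: the curvature is large somewhere.* Let $E_l$ be the image under $W$ of the $l$-th coordinate plane, and put $\nu=Wa_i/|Wa_i|\in E_i$. The vector $y_l$ depends only on $\theta_l$, and it spans every line of $E_l$ as $\theta_l$ runs through $[0,\pi]$. So we can choose a point of $Q$ at which $y_l\perp\nu$ for every $l$. There $\nu$ is a normal vector.

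At this point let $m_l\in E_l$ be the component of $y_{ll}$ orthogonal to $y_l$. Since $Z_l$ and $Z_{ll}$ are orthonormal, $|m_l|\ge1/2$. The vector $m_i$ is parallel to $\nu$, so $n_i=m_i$. The projection $P_{E_j}\nu$ is orthogonal to $y_j$, so it is parallel to $m_j$. Thus
$$|k_i|=|m_i|\,|m_j|\,|P_{E_j}\nu|\ge\beta/16.$$

*Step 3: from a point to the cube.* We have
$$k_i=\langle y_{ii},y_{jj}\rangle-\sum_{a,b}g^{ab}\langle y_{ii},y_a\rangle\langle y_{jj},y_b\rangle.$$
Hence $k_i\det g$ is a trigonometric polynomial of degree at most $C$. Write it as $\mu_iP_i$ with $\sup_Q|P_i|=1$. By Step 2, $\mu_i\ge c\beta$.

The $P_i$ lie in a compact set of nonzero trigonometric polynomials that depends only on $K$. In particular $\|P_i\|_{C^1}\le C$. Fix a nonzero smooth bump $0\le\chi\le1$ supported inside $Q$, and put $\omega=\chi\min_iP_i^2$. A nonzero trigonometric polynomial vanishes only on a null set, so compactness gives $\int\omega\ge c$.

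Apply (5) with $\varphi=\chi P_iX^i\det g$, divide by $\mu_i$, and sum over $i$:
$$\int_Q\omega|X|_g^2\le C\beta^{-1}\|\nabla X\|\big(\|X\|+\|\nabla X\|\big).$$
Kato's inequality and (4) give $\|X\|^2\le C\int\omega|X|_g^2+C\|\nabla X\|^2$. Since $\beta\le4$, these two bounds prove the lemma. ∎

### D. Frames that every linear map distorts

**Lemma D.1** *There is $c_0>0$, depending only on $K$, with the following property. Let $C\le M\le2n/3$, let $A:\mathbb R^n\to\mathbb R^M$ be linear, and let $(u,v)$ be a uniformly random orthonormal pair. With probability at least $1-1/(100K)$,*
$$|\langle Au,Av\rangle|\ge c_0|Au|^2/\sqrt M.\tag{6}$$

*Proof.* Let $P$ be the orthogonal projection onto an $M$-dimensional subspace containing the rows of $A$. The beta variable $|Pu|^2$ has mean $M/n$ and variance at most $2M/n^2$. So $|Pu|^2\le1.2M/n\le0.8$, except with probability $50/M$.

Put $w=A^TAu$. Then $|Au|^2=\langle w,u\rangle\le|w||Pu|$. On the event above, the component $w^\perp$ of $w$ orthogonal to $u$ satisfies
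$$|w^\perp|^2\ge|Au|^4\big(|Pu|^{-2}-1\big)\ge|Au|^4\,\frac n{6M}.$$
Given $u$, the vector $v$ is uniform on the unit sphere of $u^\perp$. Hence $|\langle Au,Av\rangle|=|\langle w^\perp,v\rangle|$ is less than $t|w^\perp|/\sqrt n$ with probability at most $Ct$. Take $t$ small. ∎

Fix unit vectors $a_i$ in the coordinate planes. Call a frame $U$ *good for* $A$ if (6) holds for all $K$ pairs $(Ua_i,Ua_{i+1})$. A uniformly random frame is good with probability at least $0.99$.

We now choose one list of frames that works for all $A$. The idea of using a single random configuration against all linear maps appears in Larsen and Nelson [15].

**Lemma D.2** *If $C\le M\le2n/3$ and $R\ge Cn^2$, there is a list of $R$ frames such that, for every linear $A:\mathbb R^n\to\mathbb R^M$, at least half of them are good for $A$.*

*Proof.* Goodness is a fixed Boolean combination of $2K$ inequalities, each linear in $A^TA$. The sets of frames defined by one such inequality form a class of VC dimension at most $n^2$. By Sauer's lemma, the sets $\{U:U\text{ is good for }A\}$ form a class of VC dimension $d\le Cn^2$.

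For $R$ independent samples, the expected largest difference between empirical and true probabilities over such a class is at most $C\sqrt{d/R}$ [14, Theorem 8.3.23]. This is below $0.49$ when $R\ge Cn^2$, so some sample has the required property. ∎

### E. Proofs of Theorems 3.2 and 4.1

Take the manifold of Lemma B.1, with $n=N-4K$. Let $\Omega_1,\dots,\Omega_{2^K}$ be the components of
$$\Omega=\{\theta:|\theta|\le1-\sigma,\ \min_i|\theta_i|\ge3\sigma\}.$$
They are convex, each has volume at least $c$, and together they cover all but a $C\sigma$ fraction of $\Theta$.

**Proposition E.1** *Suppose that $\Phi$ is stable, and that at least half of the $m^K$ frames are good for its restriction $A$ to $\mathbb R^n$. Put $\zeta=s^2(M+m^2)$. Then*
$$\int_\Omega|\partial f|^2\le C\zeta\,\mathcal H_\Phi(f)\qquad(f\in H^2).\tag{7}$$
*Moreover:*

*(i) If $\sigma=c\eta$ and $\zeta\le c_\eta$, the output is $\eta$-collapsed.*

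*(ii) If $\sigma=1/(100K)$, then $\operatorname{err}(\Phi)\ge c/(1+\zeta)$.*

*Proof.* Put $u=|\nabla f|_g$. Every vector of $\mathbb R^{2K}$ is tangent to $Z$ somewhere on any coordinate cube of side $\pi$. So for a tile $Q\subset\Theta$, stability gives the norm bounds of Lemma C.1 for $W=AU_{\mathbf j}$. If the frame is good, that lemma applies with $\beta=c_0/(4\sqrt M)$. After rescaling,
$$\int_Qu^2\le Cs^2M\int_Q|\nabla^2f|_g^2.$$

Cover $\Omega$ by nonoverlapping cubic blocks, each made of $m^K$ periods of a tile array. Since $ms\le c\sigma$, the blocks lie in $\Theta\cap\{\min_i|\theta_i|\ge2\sigma\}$. Each block contains every frame once, so the good tiles fill a fraction at least $c$ of it. Apply (4) on each block, with $\omega$ the indicator of the good tiles, and use Kato's inequality. Summing over the blocks gives (7).

(i) Choose $K+1$ smooth bumps with disjoint supports in $(-\sigma,\sigma)^K$. There $g$ is constant, so the Rayleigh quotient is at most $C_\sigma$ on their span. This span contains a $K$-dimensional space of mean-zero functions. Hence $\mathcal H_\Phi(f_k)\le C_\sigma$ for every output coordinate.

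Let $F_l$ be the mean of $F$ on $\Omega_l$. By (7) and Poincaré's inequality on convex sets,
$$\sum_l\int_{\Omega_l}|F-F_l|^2\le C_\sigma\zeta.\tag{8}$$
The fraction of the data mapped farther than $\eta$ from all the $F_l$ is therefore at most $C\sigma+C_\sigma\zeta/\eta^2\le\eta$.

(ii) Apply (4) to $u$ on $\Theta$, with $\omega$ the indicator of $\Omega$. With (7), this gives $\|\partial f\|^2\le C(1+\zeta)\mathcal H_\Phi(f)$. So an output eigenfunction $f$, scaled to $\|f\|=1$, has eigenvalue $\lambda\ge c/(1+\zeta)$.

Let $\ell$ be its best affine approximation, and put $e=\|f-\ell\|\le\operatorname{err}(\Phi)$. We may assume that $e$ is below a small constant. Fix a nonzero bump $\chi\ge0$ supported in $(-\sigma,\sigma)^K$. All norms on the affine functions are equivalent, so $\int f\chi\ell\ge\int\chi\ell^2-Ce\ge c$. Since $g$ is constant on this cube, two integrations by parts give
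$$c\lambda\le\lambda\int f\chi\ell=\mathcal H_\Phi(f,\chi\ell)=\mathcal H_\Phi(f-\ell,\chi\ell)\le Ce.\qquad∎$$

**Proof of Theorem 3.2.** Take $m=1$, any frame $U$, and $s=C\tau$. The manifold lies in a subspace of dimension $6K$, so $\Phi$ is stable with probability at least $0.99$ by Lemma 2.2. The law of $A$ is rotation invariant, and $M\le2n/3$ once $M\ge8K$. By Lemma D.1, $U$ is good with probability at least $0.99$. Since $\zeta\le C\tau^2M$, Proposition E.1 gives part (b), and it gives the bound $c\min\{1,1/(\tau^2M)\}$ in part (a).

For the term $M^{-1/2}$ we use a cylinder. Take orthonormal vectors $u,v,e_2,\dots,e_K$. Fix a smooth unit-speed curve $\gamma$ in $\operatorname{span}(u,v)$ with $\langle\gamma',u\rangle\ge1/\sqrt2$ everywhere, and with $\gamma'(t)=(u\pm v)/\sqrt2$ for $\pm t\ge1/2$. Then
$$\psi(\theta)=\gamma(\theta_1)+\sum_{j\ge2}\theta_je_j$$
defines a flat manifold of reach at least $c$.

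Let $\Pi$ project onto the orthogonal complement of $\Phi e_2,\dots,\Phi e_K$. Apply Lemma D.1 to $\Pi\Phi$ on $\{e_2,\dots,e_K\}^\perp$, where its law is rotation invariant. Together with Lemma 2.2, this shows that with probability at least $0.9$, $\Phi$ changes norms on $\operatorname{span}(u,v,e_2,\dots,e_K)$ by at most a factor of two, and
$$|\langle\Pi\Phi u,\Pi\Phi v\rangle|\ge c/\sqrt M.$$

The projected manifold is a region in the Riemannian product of the curve $\Pi\Phi\gamma$ with a Euclidean space. So the arclength function $f(\theta)=\int_0^{\theta_1}|\Pi\Phi\gamma'|$ has zero Hessian. A function with zero Hessian is determined by its value and gradient at one point, so the null space has dimension at most $K+1$. Hence $f$ minus its mean lies in the output span.

This function has norm at most $C$. It is affine on each cap $\{\pm\theta_1\ge1/2\}$, and its squared slopes on the two caps differ by $2|\langle\Pi\Phi u,\Pi\Phi v\rangle|$. Its distance from the affine functions is therefore at least $c/\sqrt M$. Choosing whichever manifold gives the larger bound proves (a). ∎

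**Proof of Theorem 4.1.** In part (b) we may add zero rows and assume $M=\lfloor N/2\rfloor$. Take $m=\lceil CN^{2/K}\rceil$ and the $m^K$ frames of Lemma D.2. Put $\sigma=c\eta$ and $s=c_\eta(N+m^2)^{-1/2}$. Lemma B.1 gives the stated condition number, and Proposition E.1(i) gives (b).

Every secant lies in one of $m^{2K}\le CN^4$ subspaces of dimension at most $8K$. Lemma 2.2 and a union bound give (a) for Euclidean distances. Lengths of curves, and hence geodesic distances, then obey the same bounds. ∎

### F. Proof of Theorem 5.1

Here $O(\cdot)$ may depend on $\psi$ and $\Phi$, while $C$ still depends only on $K$. For a function $f$ on $X_h$, let $\bar f$ be its piecewise constant extension to the Voronoi cells in $\Theta$. These cells have volume comparable to $h^K$, so empirical fractions and mean squares are comparable to their continuous versions.

**Lemma F.1** *Let $\Phi$ be stable and $h$ small. For every $f$ on $X_h$ there is a smooth $\tilde f$ with*
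$$\|\nabla^2\tilde f\|\le C\mathcal Q_h(f)^{1/2}+O(h)\|\bar f\|,\qquad\|\tilde f-\bar f\|\le O(h)\big(\mathcal Q_h(f)^{1/2}+\|\bar f\|\big).$$

*Proof.* Write $B(\theta,r)$ for the part of a ball that lies in $\Theta$. By stability, for small $h$,
$$X_h\cap B(\theta,10h)\subset\mathcal N_\theta\subset B(\theta,50h).$$
The set $B(\theta,6h)$ contains a full ball of radius $3h$, and the samples are $h$-dense. So every affine function $a$ satisfies
$$\sup_{B(\theta,6h)}|a|+h|\partial a|\le C\max_{X_h\cap B(\theta,6h)}|a|.\tag{9}$$
In particular, the covariance of $\mathcal N_\theta$ is at least $ch^2I$. The covariance of $y(\mathcal N_\theta)$ differs from that of its linearization by $O(h^3)$. By the Davis–Kahan theorem, $T_\theta$ makes an angle $O(h)$ with the tangent space.

Let $\ell_\theta=a_\theta+\langle w_\theta,y\rangle$ be the fit that defines $e_\theta$. Its covariant Hessian is the inner product of $w_\theta$ with the second fundamental form. Hence, on $B(\theta,50h)$,
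$$|\nabla^2\ell_\theta|\le O(h)|w_\theta|,\qquad c|w_\theta|\le|\partial\ell_\theta|\le C|w_\theta|.\tag{10}$$

For samples with $|\theta-\theta'|\le4h$, put $d=\ell_{\theta'}-\ell_\theta$. Then $|d|\le e_\theta+e_{\theta'}$ at the samples in $B(\theta,6h)$. On that set we also have $|\partial^2d|\le O(1)|\partial d|+O(h)(|w_\theta|+|w_{\theta'}|)$. Apply (9) to the first-order Taylor polynomial of $d$, and absorb the term $O(h^2)\sup|\partial d|$. This gives
$$\sup_{B(\theta,6h)}\big(|d|+h|\partial d|\big)\le C(e_\theta+e_{\theta'})+O(h^3)(|w_\theta|+|w_{\theta'}|).\tag{11}$$

Take a smooth partition of unity $\chi_\theta$, supported in $B(\theta,2h)$, with $|\partial^k\chi_\theta|\le Ch^{-k}$ for $k\le2$. Set $\tilde f=\sum\chi_\theta\ell_\theta$. Let $E_\theta$ and $W_\theta$ be the sums of $e_{\theta'}$ and of $|w_{\theta'}|$ over the samples within $4h$ of $\theta$. On $B(\theta,2h)$ we have $\tilde f=\ell_\theta+\sum\chi_{\theta'}(\ell_{\theta'}-\ell_\theta)$. There, (10) and (11) give
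$$\begin{aligned}|\nabla^2\tilde f|&\le Ch^{-2}E_\theta+O(h)W_\theta,\\ |w_\theta|&\le C|\partial\tilde f|+Ch^{-1}E_\theta+O(h^2)W_\theta,\\ |\tilde f-f(\theta)|&\le CE_\theta+ChW_\theta.\end{aligned}$$
Put $q=\mathcal Q_h(f)^{1/2}$ and $\mathcal W^2=h^K\sum|w_\theta|^2$. Squaring, integrating and summing, with bounded overlap, yields
$$\|\nabla^2\tilde f\|\le Cq+O(h)\mathcal W,\qquad\mathcal W\le C\|\partial\tilde f\|+Chq,\qquad\|\tilde f-\bar f\|\le Ch^2q+Ch\mathcal W.$$
By interpolation, $\|\partial\tilde f\|\le O(1)(\|\nabla^2\tilde f\|+\|\tilde f\|)$. For small $h$ these bounds give $\mathcal W\le O(1)(q+\|\bar f\|)$, and the lemma follows. ∎

For part (a), we have $g=I$. Fit the $k$-th coordinate function near $\theta$ using the vector $w\in T_\theta$ whose tangential part is $\psi_k(\theta)$. With a suitable constant term, the fit has the correct value and gradient at $\theta$. As in (10), its second derivatives are $O(h)$. So $e_\theta=O(h^3)$, and each coordinate function has $\mathcal Q_h=O(h^2)$.

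By the min-max principle, the same holds for every normalized $f$ in the output span. Lemma F.1 and Poincaré's inequality then place $f$ within $O(h)$ of an affine function.

For part (b), sample the bumps used in Proposition E.1(i). For small $h$, every neighborhood that meets their supports lies in the cube where $\psi$ is affine. There LTSA fits all affine functions of $\theta$ exactly, so $e_\theta\le C_\sigma h^2$. As before, it follows that $\mathcal Q_h(f_k)\le C_\sigma$ for every output coordinate.

Lemma F.1 now gives $\mathcal H_\Phi(\tilde f_k)\le C_\sigma$ and $\|\tilde f_k-\bar f_k\|\to0$. By (7), the estimate (8) holds for $(\tilde f_1,\dots,\tilde f_K)$. So the fraction of samples mapped farther than $\eta$ from the $2^K$ means is at most $C\sigma+C_\sigma\zeta/\eta^2+o(1)$. This is below $\eta$ once the constants in $\sigma=c\eta$ and $\zeta\le c_\eta$ are small enough. ∎
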